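# A termwise QBB method for sums of low-dimensional terms, with nearly optimal lower bounding on every instance whose curvature bounds are loose

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex programs in which the objective and the $m$ constraints consist of explicit parts and a total of $N$ twice continuously differentiable terms. Each term has at most $d$ arguments and is known through evaluations and a bound on its Hessian. The bounds are assumed to be loose by a fixed proportion $\eta>0$. We give each term its own partition, carrying the quadratic underestimators of the QBB method, and introduce a credit rule for choosing the cell to split.

On every instance, the method attains any lower bound below the optimal value with at most $C(m+1)$ times as many cells as the best choice of these partitions. Here $C$ depends only on $d$ and $\eta$, and not on $N$ or the number of variables. After initialization, its evaluation count is also within a factor $O((m+1)\log(N/\tau))$ of that of any certificate with margin $\tau$, for fixed $d$, $\eta$ and Hessian bounds. For small $\tau$, no deterministic algorithm has a factor of smaller order. When $m=0$, the comparison covers the entire computation of an $\varepsilon$-optimal solution. These estimates count evaluations and relaxed problems. For box-constrained problems of bounded treewidth, a variant also has polynomial running time in terms of the evaluation count of the best algorithm for the instance.

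**Key words.** *Global optimization, QBB, partially separable function, adaptive partition, instance optimality, cluster problem.*

## 1. Introduction

The QBB method of Zhu and Kuno (2001) bounds a twice-differentiable function on a simplex by a convex quadratic that matches it at the vertices. It needs only vertex values and a curvature bound, and it is applied to the nonconvex terms of a model one at a time. Its authors studied convergence, noted that their bound on the number of iterations is exponential, and tested the effect of overestimating the curvature. This leaves the question of how much work a given problem really requires, and whether one method can come close to that amount on all problems.

For a single function much is known. In $n$ variables, the worst case takes of the order of $\varepsilon^{-n/2}$ evaluations (Nemirovski and Yudin, 1983; see Vinod, Israel and Topcu, 2020, for constraints). Near a nondegenerate minimizer, second-order bounds leave a bounded number of cells at each level, but that number can be exponential in $n$ (Du and Kearfott, 1994; Wechsung, Schaber and Barton, 2014).

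Guarantees for individual instances are known for Lipschitz functions. Hansen, Jaumard and Lu (1991) showed that Piyavskii's univariate algorithm is within a constant factor of the best possible. Bachoc, Cesari and Gerchinovitz (2021) obtained a multivariate result, up to a logarithm, when the Lipschitz bound is strictly loose. Their constants are exponential in the dimension.

Large models, however, are usually sums of many small terms. It is then natural to partition the domain of each term separately and to refine at the solution of a disjunctive relaxation. Convergent methods of this kind include those of Burlacu, Geißler and Schewe (2020) and Nagarajan et al. (2019). For polynomial problems of bounded treewidth, Bienstock and Muñoz (2018) obtained approximations of size polynomial in $1/\varepsilon$ by uniform discretization.

We know of no earlier guarantee that compares a termwise method with the best method for the same instance, by a factor that is not polynomial in the number of terms. The difficulty is that a proof of optimality restricts only the *sum* of the errors at each point. The cheapest way to share this allowance among the terms depends on parts of the problem that have not yet been explored. Section 3.3 shows that the two obvious refinement rules lose polynomial factors in the number of terms.

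This paper gives a rule that avoids the loss. Suppose that there are $m$ constraints and $N$ terms, that each term has at most $d$ arguments, and that the curvature bounds are loose by a proportion $\eta$. We prove the following.

* Every lower bound below the optimal value is reached with at most $2(m+1)(16/\eta)^d$ splittings per cell of the best termwise dyadic division that proves it (Theorem 2.5.1).
* The comparison extends to arbitrary evaluation points, with first and second derivatives allowed, at the price of a logarithm. If $m\ge1$, the competing certificate must have a positive margin (Theorem 2.6.1).
* The product of $m+1$ and the logarithm is unavoidable for deterministic algorithms (Theorem 2.7.1).

For $m=0$ the first two statements cover the whole solution process. For $m\ge1$ they concern the lower bound, and not the search for a feasible point. Solving the relaxed problems can be hard, and we bound that work only in Section 3.2.

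The credit rule adapts the pricing and proportional sampling ideas used for vertex cover by Bar-Yehuda and Even (1981) and Pitt (1985). Comparison with a further refinement of an optimal partition is familiar from adaptive finite elements (Stevenson, 2007). Hiding a dip between evaluation points is a standard lower-bound device, and our looseness assumption follows Bachoc et al. The new point is that these ideas together make the guarantee independent of the number of terms being summed, up to a logarithm.

## 2. The termwise QBB algorithm

Consider

$$(P)\qquad \min\ g_0(x)\quad\text{s.t.}\quad g_j(x)\le0\ \ (j=1,\dots,m),\qquad x\in X,$$

where

$$g_j(x)=\varphi_j(x)+\sum_{t\in T_j}h_t(A_tx),\qquad j=0,\dots,m.$$

The sets $T_0,\dots,T_m$ partition $\{1,\dots,N\}$, with $N\ge1$. A term that occurs in several functions is listed separately for each.

The following data are explicit: a nonempty compact set $X\subset\mathbb R^n$, continuous functions $\varphi_j$ on $X$, and affine maps $A_t$ taking $X$ into $[0,1]^{d_t}$, where $1\le d_t\le d$. Thus convex terms may be placed in $\varphi_j$, and linear or integrality constraints in $X$.

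Each term $h_t\in C^2([0,1]^{d_t})$ is accessible by evaluation, and a number $a_t>0$ is given. We call the terms *admissible* if

$$\|\nabla^2h_t(y)\|\le2a_t\qquad\text{for all }t\text{ and }y,$$

in the spectral norm. Admissibility is assumed throughout. The bounds are *$\eta$-loose*, where $0<\eta\le1$, if in fact

$$\|\nabla^2h_t(y)\|\le2(1-\eta)a_t\qquad\text{for all }t\text{ and }y.$$

The algorithm does not use $\eta$. Doubling valid bounds makes them $\frac12$-loose, but the comparisons below then refer to the doubled bounds.

Let $a=\max_ta_t$. Let $v$ be the optimal value of (P), with $v=+\infty$ if (P) is infeasible. For a real target $\gamma$, write $\gamma_0=\gamma$ and $\gamma_j=0$ for $j\ge1$.

### 2.1 Simplicial partition

A *cell* of term $t$ is a closed dyadic subcube of $[0,1]^{d_t}$. Cells of different terms are regarded as distinct. Each cell carries its standard triangulation into $d_t!$ simplices, whose vertices are corners of the cell (Freudenthal, 1942). To *split* a cell is to replace it by its $2^{d_t}$ children of half the side. We use this subdivision because longest-edge bisection can degenerate (Adiprasito, Kalmanovich and Solomon, 2026).

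A *division* $\mathcal D=(\mathcal D_1,\dots,\mathcal D_N)$ is obtained from the $N$ unit cubes by finitely many splittings. Its size $|\mathcal D|$ is its total number of cells. The partitions of different terms need not match.

### 2.2 Quadratic underestimation function

**Definition 2.2.1.** *For a cell $Q=\prod_i[l_i,u_i]$ of term $t$, let $I_Qh_t$ be the piecewise affine interpolant on its triangulation, and put*

$$w_Q(y)=a_t\sum_i(y_i-l_i)(u_i-y_i),\qquad F_Q(y)=I_Qh_t(y)-w_Q(y).$$

On each simplex, $F_Q$ is $a_t\|y\|^2$ plus an affine function, and it equals $h_t$ at the vertices. It is therefore the QBB underestimator with coefficient $a_t$.

**Proposition 2.2.1.** *Let $Q$ have side $s$, and let $y\in Q$.*

*(a) $0\le h_t(y)-F_Q(y)\le2w_Q(y)$ and $w_Q(y)\le a_tds^2/4$.*

*(b) If the bounds are $\eta$-loose, then $h_t(y)-F_Q(y)\ge\eta w_Q(y)$.*

*(c) If a child $Q'$ of $Q$ contains $y$, then $w_{Q'}(y)\le\frac12w_Q(y)$.*

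**Proof.** Write $y=\sum_k\lambda_kV^k$ as a convex combination of corners. Each coordinate of $V^k$ is $l_i$ or $u_i$, so

$$\sum_k\lambda_k\|V^k-y\|^2=\sum_i(y_i-l_i)(u_i-y_i).$$

Expand each $h_t(V^k)$ about $y$. The linear terms cancel, and we obtain

$$\Big|\sum_k\lambda_kh_t(V^k)-h_t(y)\Big|\le(1-\eta)w_Q(y),\tag{1}$$

with $\eta=0$ if only admissibility is known. Taking barycentric coordinates in the triangulation gives (b) and the first part of (a). The second part follows from $(y_i-l_i)(u_i-y_i)\le s^2/4$.

For (c), put $z=y_i-l_i$. If $0\le z\le s/2$, then $z(s/2-z)\le\frac12z(s-z)$. The other half of the interval is symmetric. Summing over $i$ proves (c). ∎

### 2.3 Lower bound

Given $x\in X$, write $y_t=A_tx$. For a choice of cells $Q_t\in\mathcal D_t$ containing $y_t$, put

$$G_j=\varphi_j(x)+\sum_{t\in T_j}F_{Q_t}(y_t),\qquad w_t=w_{Q_t}(y_t),\qquad W_j=\sum_{t\in T_j}w_t.$$

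By Proposition 2.2.1(a),

$$G_j\le g_j(x)\le G_j+2W_j.\tag{2}$$

The relaxed problem is

$$(QP(\mathcal D))\qquad\min\ G_0\quad\text{s.t.}\quad G_j\le0\ \ (j=1,\dots,m),$$

where the minimum is over $x\in X$ and over the choice of cells. Denote its value by $\mu(\mathcal D)$, with $\mu(\mathcal D)=+\infty$ if it is infeasible. A finite value is attained, by compactness. If $X$ and the $\varphi_j$ are convex, this is a finite disjunction of convex programs.

**Proposition 2.3.1.** *Every division satisfies $\mu(\mathcal D)\le v$. For each $\gamma<v$, some division satisfies $\mu(\mathcal D)>\gamma$.*

**Proof.** The first statement follows from (2). If the second failed, uniform divisions with sides tending to zero would give points of $X$ with $g_j\le\gamma_j+o(1)$ for all $j$. A limit point would be feasible, with objective value at most $\gamma$. ∎

### 2.4 Steps of the algorithm

Each cell carries a *credit* in $[0,1]$, which it keeps from one iteration to the next.

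**Step 1 – Initialization.** Choose a tolerance $\varepsilon\ge0$. Give each term its unit cube, with credit zero, and evaluate the term at the corners.

**Step 2 – Lower bound.** Solve $(QP(\mathcal D))$. If it is infeasible, report that (P) is infeasible and stop. Otherwise take any optimal $x,Q_1,\dots,Q_N$. Let $J$ contain the index $0$ if $W_0>0$, and every index $j\ge1$ for which $G_j+2W_j>0$.

**Step 3 – Check for convergence.** If $2W_j\le\varepsilon$ for all $j\in J$, return $x$ and $\mu(\mathcal D)$ and stop.

**Step 4 – Update of credits.** For each $j\in J$ and $t\in T_j$, add

$$\theta\,w_t/W_j$$

to the credit of $Q_t$. Here $\theta\ge0$ is the largest common value for which no credit exceeds one.

**Step 5 – Partitioning.** Split one of the cells $Q_t$ whose credit equals one. Give its children credit zero, evaluate the term at their corners, and go to Step 2.

**Remarks.**

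(I) Every $j\in J$ has $W_j>0$, so Step 4 is well defined. By (2), any constraint violated at $x$ has its index in $J$. A point returned in Step 3 therefore satisfies $g_j(x)\le\varepsilon$ for $j\ge1$, and $g_0(x)\le\mu(\mathcal D)+\varepsilon$. If $\varepsilon=0$, it is optimal and $\mu(\mathcal D)=v$.

(II) No term is evaluated at the relaxed solution. A run with $k$ splittings uses at most $2^dN+3^dk$ evaluations, $N+2^dk$ cells and $k+1$ relaxed problems. It therefore suffices to bound $k$.

### 2.5 Comparison with the best division

All our upper bounds rest on the next proposition. The set $\mathcal C$ in it is used only in the analysis.

**Proposition 2.5.1.** *Let $\mathcal C$ be a finite set of cells. Suppose that the first $k$ iterations all reach Step 5, and that in each of them some $j\in J$ satisfies*

$$\sum_{t\in T_j:\ Q_t\notin\mathcal C}w_t\le\tfrac12W_j.\tag{3}$$

*Then $k\le2(m+1)|\mathcal C|$.*

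**Proof.** Let $\Theta$ be the sum of the $k$ values of $\theta$. An iteration distributes a total credit of $\theta|J|\le\theta(m+1)$. Each of the $k$ split cells has received credit one. Hence $k\le(m+1)\Theta$.

By (3), each iteration gives at least $\theta/2$ to cells of $\mathcal C$. No cell receives more than one unit during the whole run. Hence $\Theta/2\le|\mathcal C|$. ∎

**Theorem 2.5.1.** *Assume that the bounds are $\eta$-loose.*

*(a) Let $\mathcal D^*$ be any division with $\mu(\mathcal D^*)>\gamma$. After at most*

$$2(m+1)(16/\eta)^d\,|\mathcal D^*|$$

*splittings, the algorithm has stopped or has obtained a lower bound greater than $\gamma$.*

*(b) Let $m=0$ and $\varepsilon>0$, and let $\mathcal D^*$ be any division with $\mu(\mathcal D^*)\ge v-\varepsilon$. The algorithm stops after at most $2(16/\eta)^d|\mathcal D^*|$ splittings.*

**Proof.** Put $q=\lceil\log_2(8/\eta)\rceil$. Let $\mathcal C$ consist of the cells that were split in forming $\mathcal D^*$, the cells of $\mathcal D^*$, and their descendants fewer than $q$ generations below $\mathcal D^*$. There are fewer than $|\mathcal D^*|$ cells of the first kind, so

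$$|\mathcal C|\le|\mathcal D^*|\Big(1+\sum_{i=0}^{q-1}2^{di}\Big)\le2^{dq}|\mathcal D^*|\le(16/\eta)^d|\mathcal D^*|.$$

Consider an iteration with relaxed solution $x,Q_1,\dots,Q_N$. If $Q_t\notin\mathcal C$, then $Q_t$ lies at least $q$ generations below a cell $Q_t^*\in\mathcal D_t^*$. Proposition 2.2.1(b) and (c) give

$$h_t(y_t)-F_{Q_t^*}(y_t)\ge\eta\,w_{Q_t^*}(y_t)\ge\eta2^qw_t\ge8w_t.$$

If $Q_t\in\mathcal C$, let $Q_t^*$ be any cell of $\mathcal D_t^*$ containing $y_t$. In this case $h_t(y_t)-F_{Q_t^*}(y_t)\ge0$. Let $G_j^*$ be the relaxed values at the same point $x$, formed with the cells $Q_t^*$. For every $j$ we then have

$$8\sum_{t\in T_j:\ Q_t\notin\mathcal C}w_t\le g_j(x)-G_j^*.\tag{4}$$

(a) Suppose that the iteration reaches Step 5 and that its lower bound is at most $\gamma$. Then $G_j\le\gamma_j$ for all $j$. Since $\mu(\mathcal D^*)>\gamma$, some index $j$ has $G_j^*>\gamma_j$. For this index,

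$$G_j\le\gamma_j<G_j^*\le g_j(x)\le G_j+2W_j.$$

Thus $j\in J$, and the right side of (4) is less than $2W_j$. This proves (3), and Proposition 2.5.1 applies.

(b) In an iteration that reaches Step 5 we have $2W_0>\varepsilon$. Also $g_0(x)\le v+2W_0$ and $G_0^*\ge v-\varepsilon$. The right side of (4) is therefore at most $2W_0+\varepsilon<4W_0$. Again (3) holds, and Proposition 2.5.1 applies. ∎

One run with $\varepsilon=0$ satisfies (a) for all targets at once. By Proposition 2.3.1, its best lower bound converges to $v$.

**Remark.** The proof uses only the inequalities $\eta w_Q\le h_t-F_Q\le2w_Q$ and Proposition 2.2.1(c). The theorem therefore allows coefficients that are recomputed on each cell, provided that they remain $\eta$-loose and do not increase under splitting. It also holds, with $\eta=1$ and no looseness assumption, for the αBB underestimator $h_t-w_Q$ of Adjiman et al. (1998).

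### 2.6 Comparison with arbitrary algorithms

We now allow the competitor to evaluate anywhere, and to receive the value, gradient and Hessian at each point. Its only other information about the terms is that they are admissible.

**Definition 2.6.1.** *Let $P=(P_1,\dots,P_N)$, where each $P_t\subset[0,1]^{d_t}$ is finite, and put $|P|=\sum_t|P_t|$. Admissible terms $\tilde h_t$ are* consistent *with $P$ if each has the same value, gradient and Hessian as $h_t$ on $P_t$. Write $\tilde g_j$ for the resulting functions.*

*The family $P$ is a* certificate for $\gamma$ with margin $\tau>0$ *if, for all consistent terms and every $x\in X$, some index $j$ satisfies $\tilde g_j(x)>\gamma_j+\tau$.*

Such a certificate proves that every point which violates the constraints by at most $\tau$ has objective value greater than $\gamma+\tau$. Its points may be chosen with full knowledge of the instance. Put

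$$\ell(\tau)=1+\max\{0,\ \log_4(3adN/\tau)\}.$$

**Theorem 2.6.1.** *Assume that the bounds are $\eta$-loose.*

*(a) Let $P$ be a certificate for $\gamma$ with margin $\tau$. After at most*

$$2(m+1)(64d/\eta)^{d/2}\,\ell(\tau)\,|P|$$

*splittings, the algorithm has stopped or has obtained a lower bound greater than $\gamma$.*

*(b) Let $m=0$ and $\varepsilon>0$. Take any deterministic algorithm that, on every admissible instance, returns a point and a valid lower bound within $\varepsilon$ of its objective value. If that algorithm makes $E$ evaluations on the given instance, then ours stops after at most*

$$2(64d/\eta)^{d/2}\,\ell(\varepsilon)\,E$$

*splittings.*

We need two auxiliary statements. For a point $x$ and a family $P$, write $r_t=\operatorname{dist}(y_t,P_t)$, with $r_t=+\infty$ if $P_t$ is empty.

**Proposition 2.6.1.** *If the bounds are $\eta$-loose, then for every $x\in X$ there are terms consistent with $P$ such that*

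$$\tilde h_t(y_t)=h_t(y_t)-\tfrac{\eta}{3}a_tr_t^2$$

*whenever $P_t\ne\emptyset$. If $P_t=\emptyset$, the value $\tilde h_t(y_t)$ can be made arbitrarily low.*

**Proof.** The function $\psi(z)=\max\{0,1-\|z\|^2\}^3$ is $C^2$. It vanishes with its first two derivatives for $\|z\|\ge1$. At $\|z\|=s\le1$, each eigenvalue of its Hessian is $-6(1-s^2)^2$ or $6(1-s^2)(5s^2-1)$. Hence $\|\nabla^2\psi\|\le6$.

For $0<r_t<\infty$, put

$$\tilde h_t(y)=h_t(y)-\tfrac{\eta}{3}a_tr_t^2\,\psi\big((y-y_t)/r_t\big).$$

Its Hessian has norm at most $2(1-\eta)a_t+2\eta a_t=2a_t$, and it agrees with $h_t$ to second order on $P_t$. If $r_t=0$, leave the term unchanged. If $P_t$ is empty, subtract a constant. ∎

**Proposition 2.6.2.** *Let $0<\beta\le1$ and $\tau>0$. Suppose that the first $k$ iterations all reach Step 5, and that in each of them some $j\in J$ satisfies*

$$\frac{\beta}{3}\sum_{t\in T_j}a_tr_t^2+\tau\le6W_j.\tag{5}$$

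*Then $k\le2(m+1)(64d/\beta)^{d/2}\ell(\tau)|P|$.*

**Proof.** Put $R=3\sqrt{d/\beta}\ge3$. Let $\mathcal C$ contain each cell $Q$ of each term $t$ whose side $s$ satisfies

$$\operatorname{dist}(Q,P_t)\le Rs\qquad\text{and}\qquad\frac{a_tds^2}{4}>\frac{\tau}{12N}.$$

The second condition allows at most $\ell(\tau)$ side lengths. For each side length and each point of $P_t$, the first condition allows at most $(2R+2)^d\le(8R/3)^d$ cells. Thus

$$|\mathcal C|\le(64d/\beta)^{d/2}\ell(\tau)|P|.$$

Suppose that $Q_t\notin\mathcal C$. If the first condition fails, then $r_t>Rs$, and Proposition 2.2.1(a) gives

$$w_t\le\frac{a_tdr_t^2}{4R^2}=\frac{\beta a_tr_t^2}{36}.$$

If the second condition fails, then $w_t\le\tau/(12N)$. Summing over $t\in T_j$ and using (5), we find

$$\sum_{t\in T_j:\ Q_t\notin\mathcal C}w_t\le\frac1{12}\Big(\frac{\beta}{3}\sum_{t\in T_j}a_tr_t^2+\tau\Big)\le\frac12W_j.$$

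Now apply Proposition 2.5.1. ∎

**Proof of Theorem 2.6.1.** (a) Consider an iteration that reaches Step 5 with lower bound at most $\gamma$. Apply Proposition 2.6.1 at its relaxed solution $x$. Lower the unevaluated terms far enough that every function containing one has $\tilde g_j(x)\le\gamma_j$.

The certificate then supplies an index $j$, all of whose terms have been evaluated, such that

$$g_j(x)-\frac{\eta}{3}\sum_{t\in T_j}a_tr_t^2>\gamma_j+\tau.$$

Since $G_j\le\gamma_j$, inequality (2) gives $g_j(x)\le\gamma_j+2W_j$. Hence $j\in J$, and (5) holds with $\beta=\eta$. Proposition 2.6.2 completes this case.

(b) Let $P$ be the evaluation points of the competing algorithm, so that $|P|\le E$. The lower bound it returns is at least $v-\varepsilon$. It returns the same bound on every consistent instance, so all these instances have optimal value at least $v-\varepsilon$.

By Proposition 2.6.1, every $P_t$ is nonempty, and at each relaxed solution

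$$g_0(x)-\frac{\eta}{3}\sum_ta_tr_t^2\ge v-\varepsilon.$$

In an iteration that reaches Step 5 we have $g_0(x)\le v+2W_0$ and $\varepsilon<2W_0$. Therefore

$$\frac{\eta}{3}\sum_ta_tr_t^2+\varepsilon\le2W_0+2\varepsilon<6W_0.$$

This is (5) with $\beta=\eta$ and $\tau=\varepsilon$. ∎

**Remark.** Suppose that our algorithm is run with the coefficients $\lambda a_t$, where $\lambda\ge1$, while the competitor keeps $a_t$. Then (5) holds for the new coefficients with $\beta=\eta/\lambda$. Apart from the change in the logarithm, overestimation thus costs a factor $\lambda^{d/2}$ in these bounds, whatever the number of variables.

### 2.7 Optimality of the factor

The next theorem shows that the factor $m+1$ and the logarithm in Theorem 2.6.1(a) are needed together. The proof is a resisting-oracle argument in the manner of Nemirovski and Yudin (1983).

**Theorem 2.7.1.** *There is an absolute constant $c>0$ with the following property. For all integers $m\ge0$ and $K\ge1$, there are explicit data with $N=m+1$, $d=1$ and $a_t=1$ for which the following holds.*

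*Let $0<\tau\le cK^{-2}$, and take a deterministic algorithm that never wrongly asserts $v>0$ on an admissible instance. Then some instance with $\frac12$-loose bounds has a certificate for $\gamma=0$ with margin $\tau$ and $K$ points, but the algorithm needs at least*

$$c\,(m+1)K\log\frac1{K^2\tau}$$

*evaluations to assert $v>0$ on it.*

**Proof.** For $p=1,\dots,K$, let $I_p$ be the closed interval with centre $z_p=(p-\frac12)/K$ and radius $1/(4K)$. These intervals are disjoint. Put $X=\bigcup_pI_p^{m+1}$. On the *region* $I_p^{m+1}$, define

$$g_j(x)=(x_j-z_p)^2+h_j(x_j),\qquad j=0,\dots,m.$$

We regard $g_j$ on this region as a function of one variable, and call the pair $(j,p)$ a *slot*.

Fix a $C^2$ function $\chi$ that equals one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Choose $B\ge1$ with $|\chi'|,|\chi''|\le B$. Put

$$\vartheta=\frac1{7B},\qquad\rho_i=\frac{(\vartheta/2)^i}{4K}.$$

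Let $k$ be the largest integer with $2B\tau\le\rho_k^2$. For a sufficiently small absolute constant $c$, we have $k\ge1$ and $k\ge c\log(1/(K^2\tau))$.

The adversary starts with $h_j=0$. In each slot it maintains a *free interval* $[z-\rho,z+\rho]$, initially $I_p$. This interval contains no earlier query, and on it $g_j(y)=(y-z)^2$. In particular $h_j''=0$ there. The adversary uses two operations.

*Shrinking.* Choose $z'=z\pm\vartheta\rho$, and add to $h_j$ the function

$$\chi\big((y-z)/\rho\big)\,\big[(y-z')^2-(y-z)^2\big].$$

The bracket is affine, has absolute slope $2\vartheta\rho$, and has absolute value at most $3\vartheta\rho^2$ on the free interval. The second derivative of the added function is therefore at most $7B\vartheta=1$ in absolute value. It vanishes for $|y-z|\le\rho/2$.

The new free interval has centre $z'$ and radius $\vartheta\rho/2$. It lies in the part where $\chi=1$, so $g_j(y)=(y-z')^2$ on it. The two possible new intervals are disjoint, so one of them avoids any prescribed query.

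*Raising.* If $\rho\ge\rho_k$, add $2\tau\chi((y-z)/\rho)$ to $h_j$, and never change this slot again. The second derivative of the added function is at most $2B\tau/\rho^2\le1$ in absolute value. Afterwards $g_j(z)=2\tau$ and $g_j'(z)=0$.

Both operations preserve all earlier answers and the bound $|h_j''|\le1$.

For each of the first $k$ queries in a slot, the adversary shrinks the free interval away from the query and then answers. After the $k$th query the slot is *full*. If it is the last slot of its region to become full, the adversary raises it at once. All other queries are answered without changing the functions.

Stop after $(m+1)Kk-1$ queries, or earlier if the algorithm halts. Some region still has a slot that is not full, so none of its slots has been raised. At the point formed by their current centres, every $g_j$ is zero. The current instance thus has $v\le0$, and the algorithm cannot have asserted $v>0$.

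Now raise one slot that is not full in each region that has no raised slot. The resulting instance gives the same answers, and its bounds are $\frac12$-loose. Let $P$ consist of the centres of the $K$ raised slots.

Every consistent term has $\tilde h_j''\ge-2$, so $\tilde g_j$ is convex in each slot. In a raised slot it has value $2\tau$ and derivative zero at the centre. It is therefore at least $2\tau$ throughout that slot. Every region has a raised slot, so $P$ is a certificate for $0$ with margin $\tau$. ∎

For sufficiently small $\tau$, the ratio in this theorem has the same order as the factor $(m+1)\ell(\tau)$ in Theorem 2.6.1(a).

## 3. Studies of the algorithm on particular problem classes

### 3.1 Problems with quadratic growth

Under a global growth condition, the dimension $n$ in the usual estimates for the cluster problem is replaced by $d$. No looseness is needed here, and the result includes termination for constrained problems.

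**Theorem 3.1.1.** *Let $v$ be finite. Suppose that there are nonempty finite sets $P_t\subset[0,1]^{d_t}$ and numbers $\kappa\ge1$, $\Lambda_0=1$ and $\Lambda_1,\dots,\Lambda_m\ge1$ such that, for all $x\in X$,*

$$g_0(x)+\sum_{j=1}^m\Lambda_j\max\{0,g_j(x)\}\ \ge\ v+\frac1\kappa\sum_{j=0}^m\Lambda_j\sum_{t\in T_j}a_t\operatorname{dist}(A_tx,P_t)^2.\tag{6}$$

*Put $\Lambda=\sum_{j=0}^m\Lambda_j$. For $\varepsilon>0$, the algorithm stops after at most*

$$2(m+1)(64d\kappa)^{d/2}\,\ell(\varepsilon/\Lambda)\,|P|$$

*splittings.*

**Proof.** In an iteration that reaches Step 5, put $W=\sum_{j\in J}\Lambda_jW_j$. Then $\varepsilon<2W$. By (2) and the definition of $J$, the left side of (6) is at most $v+2W$. Consequently

$$\sum_{j\in J}\Lambda_j\Big(\frac1\kappa\sum_{t\in T_j}a_tr_t^2+\frac{\varepsilon}{\Lambda}\Big)\le2W+\varepsilon\le4\sum_{j\in J}\Lambda_jW_j.$$

Some $j\in J$ therefore satisfies (5) with $\beta=1/\kappa$ and $\tau=\varepsilon/\Lambda$. Apply Proposition 2.6.2. ∎

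For example, let each $A_t$ select distinct coordinates, and suppose that the left side of (6) is at least $v+\sigma\|x-x^*\|^2$ for some $x^*\in X$ and $\sigma>0$. Take $P_t=\{A_tx^*\}$. Then (6) holds whenever $\kappa\ge1$ and, for each variable, $\kappa\sigma$ is at least the sum of $\Lambda_ja_t$ over the terms that contain it. For $m=0$ and fixed $d$, $a$ and $\kappa$, the algorithm then uses $O(N\log(N/\varepsilon))$ evaluations as $\varepsilon\to0$. This holds however the terms are interconnected, and the algorithm need not know any of the quantities in (6).

### 3.2 Box-constrained problems of bounded treewidth

Let $m=0$ and $X=[0,1]^n$, and let $\varphi_0$ be affine. Suppose that each $A_t$ selects a set $B_t$ of coordinates.

Suppose also that a tree decomposition of width $\omega$ is given. This is a tree with at most $n$ nodes, each carrying at most $\omega+1$ variables. Each $B_t$ lies in one node, and the nodes containing a given variable form a nonempty subtree. We may take $d\le\omega+1$.

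**Theorem 3.2.1.** *For these problems, a variant of the algorithm satisfies Theorems 2.6.1(b) and 3.1.1, under their respective hypotheses. A run with $k$ splittings takes*

$$O\big((n+N)(k+2)^{\omega+2}\big)$$

*arithmetic operations, with a constant depending only on $\omega$.*

**Proof.** On a cell of side $s$, use the constant weight $w_Q=a_td_ts^2/4$. Let $F_Q$ be the multilinear interpolant of the corner values, minus $w_Q$. Inequality (1) holds for every representation of $y$ as a convex combination of corners, including the multilinear one. Thus Proposition 2.2.1(a) remains true. The two theorems use no other property of the underestimator.

Let $Z_i$ contain $0$, $1$ and the endpoints of all current cells in the variable $x_i$. A splitting adds at most one point to $Z_i$, so $|Z_i|\le k+2$.

Fix one cell for each term. The points $x$ compatible with this choice form a box, possibly empty, whose endpoints lie in the sets $Z_i$. On this box $G_0$ is affine in each variable separately, so it is minimized at a corner. Hence $(QP(\mathcal D))$ amounts to minimizing

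$$\varphi_0(x)+\sum_t\min\{F_Q(x_{B_t}):\ Q\in\mathcal D_t,\ x_{B_t}\in Q\}$$

over $x\in\prod_iZ_i$.

A point belongs to at most $2^d$ cells of a term, so each summand can be tabulated in $O((k+2)^{\omega+1})$ operations. Dynamic programming on the tree (Bertelè and Brioschi, 1972) then finds a minimizer in $O((n+N)(k+2)^{\omega+1})$ operations. There are at most $k+1$ relaxed problems. ∎

Thus, for fixed $\omega$ and $\eta$-loose bounds, the running time is polynomial in $n$, $N$, $1/\eta$, $\ell(\varepsilon)$ and the number of evaluations made on the instance by any correct deterministic algorithm.

### 3.3 Comparison with the usual refinement rules

Two natural alternatives to Steps 4 and 5 are to split the cell with the largest error, or to split every cell that has positive error.

**Proposition 3.3.1.** *For every $d\ge1$ and $N\ge2$, there is an instance with $m=0$ and $\eta=1$ on which the following holds for all sufficiently small $\varepsilon$. To obtain the lower bound $v-\varepsilon$, the first rule uses at least $\frac12((N-1)/32)^{d/2}$ times as many cells as the best division. The second uses at least $\frac12(N-1)32^{-d/2}$ times as many.*

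**Proof.** Take $\varphi_0=0$, $h_t=0$, $a_t=1$ and $X=[0,1]^d\times\{1/3\}^{N-1}$. The first term depends on the first $d$ coordinates, and each other term on one of the remaining coordinates. Then $v=0$, and the error of each term equals its weight.

At a relaxed solution, $w_1=ds^2/4$, where $s$ is the largest side in $\mathcal D_1$. For $t\ge2$ we have $w_t=2s_t^2/9$, where $s_t$ is the side of the cell containing $1/3$. The lower bound is $-\sum_tw_t$.

A uniform partition with at most $(2d/\varepsilon)^{d/2}$ cells makes $w_1\le\varepsilon/2$. A further $O(N\log(N/\varepsilon))$ cells make the other weights sum to at most $\varepsilon/2$. For small $\varepsilon$, the best division therefore has at most $2(2d/\varepsilon)^{d/2}$ cells.

Under the first rule, let $\bar w$ be the weight of the last cell split before the bound $-\varepsilon$ is reached. The largest weight never increases. For $\varepsilon<2/9$, every term $t\ge2$ has been split, each time with weight at least $\bar w$. Its final weight is thus at least $\bar w/4$, and so $\bar w\le4\varepsilon/(N-1)$. The final $w_1$ is at most $\bar w$. Hence $\mathcal D_1$ has at least $(d(N-1)/(16\varepsilon))^{d/2}$ cells.

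Under the second rule, the requirement $w_1\le\varepsilon$ forces at least $(d/(4\varepsilon))^{d/2}$ cells in $\mathcal D_1$. For small $\varepsilon$ this takes at least $(d/(16\varepsilon))^{d/2}$ iterations. Each iteration adds $N-1$ cells to the other terms.

Dividing these counts by $2(2d/\varepsilon)^{d/2}$ gives the two ratios. ∎

By Theorem 2.5.1, the ratio for the credit rule on the same instances is bounded independently of $N$.

## 4. Conclusion

For sums of low-dimensional terms with loose curvature bounds, one refinement rule is nearly optimal for lower bounding on every instance. Against the best termwise dyadic division, it loses a factor proportional to $m+1$ and independent of the numbers of variables and terms. Against arbitrary certificates with a margin, it loses one further logarithm, and this combined loss is unavoidable for deterministic methods. When all constraints are explicit, the guarantee extends to the complete solution of the problem.

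The constants are exponential in the dimension $d$ of a single term. The comparison with arbitrary algorithms assumes fixed, strictly loose curvature bounds, and it does not cover methods that inspect the formulas of the terms. Outside the class of Section 3.2 we have not bounded the cost of solving the relaxed problems, and we report no numerical experiments.

## References

Adiprasito, K.A., Kalmanovich, D., & Solomon, Y. (2026). Degenerating orbits of the longest edge bisection process. arXiv:2609.08846.

Adjiman, C.S., Dallwig, S., Floudas, C.A., & Neumaier, A. (1998). A global optimization method, αBB, for general twice-differentiable constrained NLPs – I. Theoretical advances. *Comput. Chem. Eng.*, 22, 1137–1158.

Bachoc, F., Cesari, T., & Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems*, 34.

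Bar-Yehuda, R., & Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 2, 198–203.

Bertelè, U., & Brioschi, F. (1972). *Nonserial dynamic programming*. Academic Press, New York.

Bienstock, D., & Muñoz, G. (2018). LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 28, 1121–1150.

Burlacu, R., Geißler, B., & Schewe, L. (2020). Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes. *Optim. Methods Softw.*, 35, 37–64.

Du, K., & Kearfott, R.B. (1994). The cluster problem in multivariate global optimization. *J. Global Optim.*, 5, 253–265.

Freudenthal, H. (1942). Simplizialzerlegungen von beschränkter Flachheit. *Ann. of Math.*, 43, 580–582.

Hansen, P., Jaumard, B., & Lu, S.-H. (1991). On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.*, 16, 334–350.

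Nagarajan, H., Lu, M., Wang, S., Bent, R., & Sundar, K. (2019). An adaptive, multivariate partitioning algorithm for global optimization of nonconvex programs. *J. Global Optim.*, 74, 639–675.

Nemirovski, A.S., & Yudin, D.B. (1983). *Problem complexity and method efficiency in optimization*. Wiley, New York.

Pitt, L. (1985). *A simple probabilistic approximation algorithm for vertex cover*. Technical report, Department of Computer Science, Yale University.

Stevenson, R. (2007). Optimality of a standard adaptive finite element method. *Found. Comput. Math.*, 7, 245–269.

Vinod, A.P., Israel, A., & Topcu, U. (2020). Constrained, global optimization of functions with Lipschitz continuous gradients. arXiv:2011.08997.

Wechsung, A., Schaber, S.D., & Barton, P.I. (2014). The cluster problem revisited. *J. Global Optim.*, 58, 429–438.

Zhu, Y., & Kuno, T. (2001). *A global optimization method, QBB, for twice-differentiable nonconvex optimization problem*. Technical report ISE-TR-01-182, University of Tsukuba.
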